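# Evolvability from Statistics of the Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman proved that every class learnable by statistical queries is evolvable, in Valiant's sense, once the distribution $D$ over the domain is fixed [Fel08]. His evolutionary algorithm is given a sampler for $D$ or a sample from it. We ask whether statistics of $D$, measured before evolution starts, can take their place. Equivalently, we ask whether the target-independent queries of a learning algorithm can all be moved in front of its correlational queries.

For weak learning they always can. They also can for strong learning of every weakly evolvable class, where one fixed matrix of second moments suffices. In particular, halfspaces of polynomial weight are evolvable by a single algorithm over all pairwise independent distributions. In general the answer is negative. Linear threshold functions have complexity $2^{\Omega(n^{1/4})}$ when the statistics come first, and every polynomial algorithm for them must alternate between the two types of queries $\Omega(\log n/\log\log n)$ times. No constant number of alternations suffices for decision lists. Finally, for every $r\le n$, being allowed to measure the environment $r+1$ times instead of $r$ times can reduce the complexity of a class from exponential to polynomial.

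## 1 Introduction

In Valiant's model of evolvability, a hypothesis is improved by random variation and selection [Val09]. Selection sees only the correlation of each variant with an ideal function $f$ under a distribution $D$, which describes the environment. Feldman showed that this process is exactly as powerful as learning by *correlational statistical queries* (CSQs), which estimate quantities $\mathbf E_D[f\phi]$ [Fel08]. A general statistical query (SQ) [Kea98] is the sum of a CSQ and a *target-independent* query, which estimates $\mathbf E_D[\phi]$ [BF02]. What evolution lacks, compared with SQ learning, is therefore knowledge of the environment.

Feldman treats the two extremes. With a sampler for $D$, or a suitable sample as advice, every SQ learnable class is evolvable. With no knowledge of $D$, only low-weight thresholds over a small basis are even weakly evolvable. This excludes decision lists and linear threshold functions, although both are SQ learnable [Kea98, DV04, BF15]. He later proved that conjunctions are not strongly evolvable in this setting, so weak evolvability cannot be boosted [Fel11]. Between the extremes there are results for special families, such as homogeneous halfspaces over spherically symmetric or product normal distributions [KVV10].

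A sample is a generous form of knowledge, since it answers questions about $D$ that arise only late in the evolution. We study a more modest form. Before evolution starts, polynomially many statistics of the environment may be measured. They may be chosen adaptively and with the concept class in mind, and the evolutionary algorithm may depend on the results in any way. Is every SQ learnable class then evolvable? If not, how often must the environment be measured again?

We are not aware of earlier work on this question. The closest is by Daniely and Feldman [DF19], who require the queries that involve the target to be non-adaptive. They show that large-margin halfspaces can be learned in this way, and that decision lists and general halfspaces cannot. Dagan and Feldman show that large-margin halfspaces cannot be learned if all queries are non-adaptive [DF20]. These lower bounds do not apply here, because we allow unlimited adaptivity in both types of queries and restrict only their order. It is also known that unlabeled samples can help with classes that are not SQ learnable at all [Fel17]. Our classes are SQ learnable, so statistics suffice for them if they are requested at the right time.

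### 1.1 Our Contribution

A *cycle* is a sequence of target-independent queries followed by a sequence of CSQs. Evolvability from statistics measured in advance is learning in one cycle. Learning in $r$ cycles corresponds to interrupting evolution $r-1$ times for new measurements.

One cycle always suffices for weak learning (Theorem 3.1). Our first main result is that boosting, which is impossible without knowledge of $D$, needs only its second moments.

**Theorem 1.1** *Let $\mathcal C$ be weakly distribution-independently evolvable. There are polynomially many functions $\phi_1,\dots,\phi_k$, independent of $D$, such that one evolutionary algorithm, given these functions and the numbers $\mathbf E_D[\phi_i\phi_j]$ to inverse-polynomial precision, evolves $\mathcal C$ to accuracy $\epsilon$ over every $D$.*

For linear threshold functions ($\mathtt{TH}_n$) and decision lists ($\mathtt{DL}_n$), no polynomial choice of statistics works, even if the environment is revisited several times.

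**Theorem 1.2** *Suppose an $r$-cycle algorithm learns $\mathcal C$ distribution-independently to accuracy $\epsilon=1/n$, using $q$ queries of tolerance $\tau$.*

1. *If $\mathcal C=\mathtt{TH}_n$ and $r\le \frac{\log n}{5\log\log n}$, then $q/\tau\ge 2^{\Omega(n^{1/(4r)})}$.*
2. *If $\mathcal C=\mathtt{DL}_n$ and $r\le \frac{\log\log n}{5\log\log\log n}$, then $q/\tau\ge n^{\Omega((\log n)^{1/(4r)}/r)}$.*

Both bounds are superpolynomial throughout the stated ranges. For general classes every cycle matters, already at constant accuracy.

**Theorem 1.3** *For every $r=r(n)$ with $1\le r\le n$, there is a concept class over $\{0,1\}^n$ that is distribution-independently learnable in $r+1$ cycles with $q/\tau=\mathrm{poly}(n,1/\epsilon)$, but requires $q/\tau\ge2^{\Omega(n)}$ in $r$ cycles for $\epsilon=1/13$.*

The lower bounds hold for randomized algorithms with unlimited computation. The upper bound in Theorem 1.3 concerns queries and tolerance, not running time.

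The lower bounds use a chain of keys, each of which can be found only after the previous one. This idea comes from pointer chasing [NW93] and the masked parities of Kasiviswanathan *et al.* [KLN+11]. A chain alone is no obstacle to us, since adaptive queries can follow all of it in one phase. The new step is to reweight the positive examples so that the odd links cancel in $D$ and the even links cancel in $fD$. Each type of query then sees only every second link.

### 1.2 Organization

Section 2 gives the definitions and Section 3 the positive results. Section 4 develops the lower bound technique. We apply it to linear threshold functions and decision lists in Section 5, and to the hierarchy in Section 6.

## 2 Models and Notation

Domains are finite and logarithms are binary. Concepts take values in $\{-1,1\}$. Hypotheses and query functions take values in $[-1,1]$. The *performance* of a hypothesis $h$ is $\mathbf E_D[fh]$. An algorithm learns to *accuracy* $\epsilon$ if, for every valid oracle, it outputs a hypothesis of performance at least $1-\epsilon$ with probability at least $1/2$. It learns *weakly* if it achieves inverse-polynomial performance.

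A target-independent query $\phi$ returns $\mathbf E_D[\phi]$, and a CSQ returns $\mathbf E_D[f\phi]$, each within the tolerance $\tau$. Any SQ of tolerance $\tau$ can be answered by one query of each type with tolerance $\tau/2$ [BF02]. We therefore consider only these two types.

**Definition 2.1** *An algorithm has $r$ cycles if in every execution its queries split into consecutive, possibly empty, phases $0,1,\dots,2r-1$, with target-independent queries in the even phases and CSQs in the odd ones. Every query may depend on all earlier answers.*

We assign each query to the earliest possible phase. We need evolvability only through the following two results.

**Fact 2.2 ([Fel08], Theorems 1.1 and 4.1)** *A class is evolvable over a class of distributions $\mathcal D$ if and only if it is learnable over $\mathcal D$ by a polynomial-time CSQ algorithm.*

Both simulations use the given algorithm as a black box, so they also apply to algorithms with advice. Taking the transcript of phase 0 as the advice identifies efficient one-cycle learning with evolvability from statistics.

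**Fact 2.3 ([Fel08], Corollary 5.5)** *A class $\mathcal C$ is weakly distribution-independently evolvable if and only if a randomized polynomial-time algorithm generates a polynomial-size set $S_n$ of Boolean functions such that every concept in $\mathcal C_n$ is the sign of a sum of polynomially many members of $S_n$.*

A *signed measure* on $X$ is a function $A:X\to\mathbb R$. Its *mass* is $\sum_xA(x)$. We write $\langle\phi,A\rangle=\sum_x\phi(x)A(x)$ and $\|A\|=\sum_x|A(x)|$. The two types of queries thus measure the signed measures $D$ and $fD$.

## 3 When One Cycle Suffices

We begin with weak learning. The proof adapts that of Theorem 5.3 in [Fel08].

**Theorem 3.1** *If $\mathcal C$ is weakly SQ learnable over $\mathcal D$, then it is weakly learnable over $\mathcal D$ in one cycle.*

**Proof:** Let $\mathcal A$ achieve performance $\gamma$ with tolerance $\tau$. Simulate $\mathcal A$ within its resource bounds, forwarding its target-independent queries to the oracle and answering its CSQs by 0. Record the CSQ functions and the hypothesis, if there is one.

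Either some recorded function has correlation larger than $\tau$ in absolute value, or all the zeros were valid answers. Hence, with probability at least $1/2$, a recorded function or its negation has performance at least $\gamma'=\min\{\tau,\gamma\}$. Query all of them with tolerance $\gamma'/4$ and output the best. □

Strong learning calls for a different idea. The expectation of a loss $\ell(f(x)\langle v,\Phi(x)\rangle)$ splits into a correlation, coming from the odd part of $\ell$, and a target-independent term, coming from the even part. Patrini *et al.* [PNNC16] and Daniely and Feldman [DF19] use losses whose odd part is linear. We use a convex loss whose even part is quadratic.

**Theorem 3.2** *Let $\Phi:X\to[-1,1]^k$, $W\ge1$ and $\tau=\epsilon/(32kW^2)$. Suppose that some $w$ with $\|w\|_2\le W$ satisfies $f(x)\langle w,\Phi(x)\rangle\ge1$ on the support of $D$. Given the entries of $\Sigma=\mathbf E_D[\Phi\Phi^{\mathsf T}]$ within $\tau$, one can learn $f$ to accuracy $\epsilon$ from CSQs of tolerance $\tau$, in time polynomial in $k$, $W$ and $1/\epsilon$.*

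**Proof:** Write $z_+=\max\{z,0\}$ and let
$$\ell(z)=(1-z)_+^2+(-1-z)_+^2 .$$
This function is convex and nonnegative. It vanishes for $z\ge1$ and is at least 1 for $z\le0$. Moreover,
$$\ell(z)+\ell(-z)=(1-z)^2+(1+z)^2=2+2z^2 .$$
Thus $\ell(z)=1+z^2-g(z)$ for an odd function $g$, and differentiation gives $g'(z)=2\max\{1,|z|\}$. The convex function $L(v)=\mathbf E_D[\ell(f\langle v,\Phi\rangle)]$ therefore satisfies $L(w)=0$ and
$$\nabla L(v)=2\Sigma v-2\,\mathbf E_D\big[f\cdot\max\{1,|\langle v,\Phi\rangle|\}\cdot\Phi\big].$$

Let $\|v\|_2\le W$. Then $\|\nabla L(v)\|_2\le4kW$. Each coordinate of the last expectation, divided by $W\sqrt k$, is a CSQ. So $k$ CSQs and the given estimate of $\Sigma$ determine $\nabla L(v)$ within Euclidean distance $4kW\tau$. The estimated gradient has norm at most $\Gamma=8kW$.

Run $T=\lceil\tau^{-2}\rceil$ steps of gradient descent from $v_1=0$, projecting onto the ball of radius $W$, with estimated gradients $g_t$ and step size $\theta=W/(\Gamma\sqrt T)$. Summing the inequalities
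$$\|v_{t+1}-w\|_2^2\le\|v_t-w\|_2^2-2\theta\langle g_t,v_t-w\rangle+\theta^2\Gamma^2$$
gives $\frac1T\sum_t\langle g_t,v_t-w\rangle\le W\Gamma/\sqrt T$. By convexity, the average $\bar v$ of the iterates satisfies
$$L(\bar v)\le 8kW^2/\sqrt T+8kW^2\tau\le\epsilon/2 .$$
The hypothesis $\mathtt{sign}\langle\bar v,\Phi\rangle$ errs with probability at most $L(\bar v)$, so its performance is at least $1-\epsilon$. □

The update resembles the Ho–Kashyap procedure [HK65]. The point here is that the weight $\max\{1,|\langle v,\Phi\rangle|\}$ does not depend on the label.

To obtain Theorem 1.1, let $\Phi$ list the constant 1 and a set $S_n$ given by Fact 2.3. If $f$ is the sign of a sum of $p$ members of $S_n$, then doubling the sum and adding $\pm1$ gives a vector $w$ as required, with $W=2p+1$. Now apply Theorem 3.2 and Fact 2.2.

Taking $\Phi=(1,2x_1-1,\dots,2x_n-1)$ and $\Sigma=I$ gives a result that needs no advice.

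**Corollary 3.3** *For every polynomial $p$, one evolutionary algorithm evolves all linear threshold functions with integer weights of magnitude at most $p(n)$, over all distributions on $\{0,1\}^n$ whose bits are unbiased and pairwise independent.*

First moments would not be enough. Map $x\in\{-1,1\}^n$ to $(\sigma x,\sigma)$ for a random sign $\sigma$. The new distribution has mean zero, and a conjunction $f$ becomes a homogeneous halfspace of weight $O(n)$ with value $\sigma f(x)$. A query or hypothesis $\phi$ for the new problem has the same correlation as $(\phi(x,1)-\phi(-x,-1))/2$ for the old one. Evolvability over all mean-zero distributions would therefore contradict the result that conjunctions are not distribution-independently CSQ learnable [Fel11].

## 4 A Technique for Bounding the Number of Cycles

From now on $R=2r$. A hard instance is a pair $(f_\kappa,D_\kappa)$ indexed by a sequence $\kappa=(\kappa_1,\dots,\kappa_R)$ of independent, uniformly random *keys*. For a signed measure $A$ that depends on $\kappa$, its *visibility without key $j$* is
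$$\mathrm{vis}_j(A)=\max\ \mathbf E_{\kappa_j}|\langle\phi,A\rangle| ,$$
where the maximum is over all $\phi:X\to[-1,1]$ and all values of the other keys. This is a seminorm, and it is at most $\max_\kappa\|A\|$.

**Lemma 4.1** *For $0\le i<R$, let $A_i=D_\kappa$ if $i$ is even and $A_i=f_\kappa D_\kappa$ if $i$ is odd. Suppose that*
$$A_i=V_i+\sum_{j>i}E_{i,j},\qquad \sum_{j>i}\mathrm{vis}_j(E_{i,j})\le\delta ,$$
*where $V_i$ depends only on $\kappa_1,\dots,\kappa_i$. Suppose also that $\|V_{R-1}\|\le1-2\epsilon$ for all $\kappa$. Then every $r$-cycle algorithm that learns all pairs $(f_\kappa,D_\kappa)$ to accuracy $\epsilon$ has $q/\tau+1/\epsilon\ge1/(2\delta)$.*

**Proof:** In the *ideal run*, a query $\phi$ in phase $i$ is answered by $\langle\phi,V_i\rangle$. The run is stopped if it tries to exceed $q$ queries or $R$ phases.

The coins and $\kappa_1,\dots,\kappa_i$ determine whether the $t$-th query of this run lies in phase $i$, and if so what it is. Conditioned on these data, its answer has expected error at most $\delta$. By Markov's inequality and a union bound over $t$, some answer is invalid with probability at most $q\delta/\tau$.

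The hypothesis $h$ of the ideal run does not depend on $\kappa_R$. Its performance is at most $1-2\epsilon+|\langle h,E_{R-1,R}\rangle|$, which reaches $1-\epsilon$ with probability at most $\delta/\epsilon$.

Consider the valid oracle that gives the ideal answer when it is within tolerance, and the exact answer otherwise. Against it, the success probability averaged over $\kappa$ is at most $q\delta/\tau+\delta/\epsilon$. This must be at least $1/2$. □

The next lemma builds such instances from a chain of distributions. Informally, $T_j$ is the part of $P_j$ that can be seen without key $j$, and the step from $P_{j-1}$ to $T_j$ cannot be seen without key $j-1$. Reweighting a distribution to cancel the visible part of $fD$ is the idea behind the lower bound of [Fel11]. Here we cancel parts of both $D$ and $fD$, in alternation.

**Lemma 4.2** *Let $P_0,\dots,P_R$ be distributions and $T_1,\dots,T_R$ signed measures of mass 1, where $P_j$ and $T_j$ depend only on $\kappa_1,\dots,\kappa_j$. Suppose that for some $B\ge1$ and $\eta>0$:*

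- *(a) $|T_j|\le B\,P_{j-1}$ pointwise, for $1\le j\le R$;*
- *(b) $\mathrm{vis}_j(P_j-T_j)\le\eta$, for $1\le j\le R$;*
- *(c) $\mathrm{vis}_j(T_{j+1}-P_j)\le\eta$, for $1\le j<R$;*
- *(d) the event $f_\kappa=-1$ has probability 1 under $P_R$, and at most $\eta$ under each $P_j$ with $j<R$.*

*If $1/\epsilon\ge(3B)^R+1$, then every $r$-cycle algorithm that learns $\{f_\kappa\}$ distribution-independently to accuracy $\epsilon$ has $q/\tau+1/\epsilon\ge1/(10R\eta)$.*

**Proof:** Let $S_j=T_j-P_{j-1}$ and $H_j=P_j-T_j$. Both have mass 0, and $P_R=P_0+\sum_j(S_j+H_j)$. Put $c_j=(3B)^{R-j}$ for $j<R$, and $c_R=0$. The negative examples will follow $P_R$, and the positive examples will follow
$$G=c_0P_0+\sum_{j=1}^R\big((-1)^jS_j+c_jH_j\big),$$
which has mass $c_0$. To see that $G$ is nonnegative, rewrite it as
$$G=\sum_{j<R}c_jP_j+\sum_{j=1}^R\Big[\big((-1)^j-c_j\big)T_j-(-1)^jP_{j-1}\Big].$$
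By (a), the $j$-th bracket is at most $((c_j+1)B+1)P_{j-1}\le c_{j-1}P_{j-1}$ in absolute value. Hence $0\le G\le2\sum_{j<R}c_jP_j$. The last bracket is $T_R-P_{R-1}$, and it obeys the same bound when $T_R$ is removed. So $G-T_R\ge0$ as well.

By (d), $G$ puts mass $\zeta\le3c_0\eta$ on the negative points. Let $G'$ be its restriction to the positive points, and define
$$D_\kappa=\frac{G'+P_R}{c_0+1-\zeta},\qquad\text{so that}\qquad f_\kappa D_\kappa=\frac{G'-P_R}{c_0+1-\zeta}.$$
Up to a signed measure of norm at most $2\zeta/(c_0+1)\le6\eta$, the measure $A_i$ of Lemma 4.1 equals $(G+(-1)^iP_R)/(c_0+1)$. The numerator is
$$\big(c_0+(-1)^i\big)P_0+\sum_{j}\big((-1)^j+(-1)^i\big)S_j+\sum_j\big(c_j+(-1)^i\big)H_j .$$

Let $V_i$ consist of the $P_0$ term and the terms with $j\le i$, divided by $c_0+1$. The coefficient of $S_{i+1}$ is zero. So the remaining terms are multiples of $H_j$ with $j>i$ and of $S_{j+1}$ with $j>i$. After the division, their coefficients are at most 1 in absolute value. By (b) and (c), the decomposition in Lemma 4.1 holds with $\delta=(2R+6)\eta\le5R\eta$, where the error of norm $6\eta$ is included in $E_{i,R}$.

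Finally, $(c_0+1)V_{R-1}=G-P_R+H_R=G-T_R$ is nonnegative and has mass $c_0-1$. Therefore $\|V_{R-1}\|=1-2/(c_0+1)\le1-2\epsilon$, and Lemma 4.1 applies. □

## 5 Lower Bounds

We build each chain on a convenient domain $X$, and then give a map $\psi:X\to\{0,1\}^n$, independent of $\kappa$, such that every $f_\kappa$ is a concept of the required class composed with $\psi$. This suffices, because queries and hypotheses can be composed with $\psi$.

### 5.1 Linear Threshold Functions

The negative examples will satisfy one linear equation whose terms have very different scales. Until the large terms are known, they act as noise that hides the small ones.

Let $m$ be a large integer, $\Lambda=2^{\lceil m/8\rceil}$, and $\lambda_j=\Lambda^{R+1-j}$ for $1\le j\le R+1$. A point of $X$ consists of vectors $z_j\in\{0,\dots,\lambda_j-1\}^m$ for $j\le R$, and an integer $y$ with $|y|\le4m\lambda_1$. The keys are $\kappa_j\in\{0,1\}^m$. Put $t_j=\langle\kappa_j,z_j\rangle$ and $s_j=t_1+\dots+t_j$, and let
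$$f_\kappa(z,y)=\mathtt{sign}\big((y-s_R)^2-\tfrac12\big).$$
A point has $O(R^2m^2)$ bits, and $y-s_R$ is an affine function of them. So $f_\kappa$ is a linear threshold function of the $O(R^4m^4)$ products of at most two bits.

We use the following functions on $\mathbb Z$.

- For $0\le j<R$, $w_j$ is the uniform distribution on the integers of $[-2m\lambda_{j+1},2m\lambda_{j+1}]$. The function $w_R$ is the unit mass $e_0$ at zero.
- $b_j$ is the distribution of the difference of two independent uniform elements of $\{0,\dots,\lambda_j-1\}$.
- $k_j=e_0-(e_0-b_j)^{*m}$, where $*m$ denotes the $m$-fold convolution. It has mass 1 and is supported in $[-m\lambda_j,m\lambda_j]$.

With $U$ the uniform distribution of $z$, define
$$P_j(z,y)=U(z)\,w_j(y-s_j),\qquad T_j(z,y)=U(z)\,k_j(y-s_j).$$

For $g:\mathbb Z\to\mathbb R$ and $|\omega|\le\pi$, let $\hat g(\omega)=\sum_yg(y)e^{\mathrm i\omega y}$. Put
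$$\gamma_j(\omega)=\Big|\lambda_j^{-1}\sum_{0\le a<\lambda_j}e^{\mathrm i\omega a}\Big| .$$
Then $\hat b_j=\gamma_j^2$, $\hat k_j=1-(1-\gamma_j^2)^m$, and $\gamma_j(\omega)\le\pi/(\lambda_j|\omega|)$. Call $\omega$ *low* for $j$ if $\gamma_j(\omega)\ge1/2$. A low frequency has $|\omega|\le2\pi/\lambda_j$.

**Lemma 5.1** *Let $g$ be supported in $[-2m\lambda_j,2m\lambda_j]$, with $|\hat g(\omega)|\le\beta$ at all low frequencies. For every $\phi$ with values in $[-1,1]$,*
$$\Big(\mathbf E_{\kappa_j}\Big|\mathbf E_{z_j}\sum_y\phi(z_j,y)\,g(y-t_j)\Big|\Big)^2\le10m\beta^2+5m\lambda_j(3/4)^m\|g\|_2^2 .$$

**Proof:** Let $\sigma(\kappa_j)$ be the sign of the expression inside the absolute value, and let $F(z_j,y)=\mathbf E_{\kappa_j}[\sigma(\kappa_j)g(y-t_j)]$. This function vanishes outside $5m\lambda_j$ values of $y$. By Cauchy–Schwarz and Parseval, the left side is at most
$$5m\lambda_j\,\mathbf E_{z_j}\sum_yF^2=5m\lambda_j\int_{-\pi}^{\pi}|\hat g(\omega)|^2\;\mathbf E_{z_j}\big|\mathbf E_{\kappa_j}\sigma(\kappa_j)e^{\mathrm i\omega t_j}\big|^2\,\frac{d\omega}{2\pi}.$$
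Expand the square using an independent copy $\kappa'_j$. If the two keys differ in $\Delta$ positions, then $|\mathbf E_{z_j}e^{\mathrm i\omega\langle\kappa_j-\kappa_j',z_j\rangle}|=\gamma_j(\omega)^\Delta$. The expectation under the integral is thus at most $((1+\gamma_j(\omega))/2)^m$.

This is at most 1 on the low frequencies, which have normalized measure at most $2/\lambda_j$. Elsewhere it is at most $(3/4)^m$. □

**Proof of Theorem 1.2(1):** We verify the conditions of Lemma 4.2 with $B=5m^2$ and $\eta=2^{-m/9}$.

(a) Since $0\le\hat k_j\le m\hat b_j$, Fourier inversion gives $|k_j|\le m\,b_j(0)=m/\lambda_j$. If $T_j(z,y)\ne0$, then $|y-s_{j-1}|\le2m\lambda_j$, and there $w_{j-1}\ge1/(5m\lambda_j)$.

(d) Under $P_R$ we have $y=s_R$. Under $P_j$ with $j<R$, this has probability at most $\max w_j\le1/\Lambda$.

For (b) and (c), fix all keys except $\kappa_j$ and all vectors except $z_j$, and shift $y$ by $s_{j-1}$. By the triangle inequality it suffices to bound the visibility for each such fixing, which Lemma 5.1 does.

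In (b), the function is $g=w_j-k_j$. By (a), $\|k_j\|_2\le B\|w_{j-1}\|_2$, so $\|g\|_2^2\le(B+1)^2/\lambda_{j+1}$. At a low frequency,
$$|\hat g(\omega)|\le|\hat w_j(\omega)-1|+(1-\gamma_j(\omega)^2)^m\le4\pi m/\Lambda+(3/4)^m .$$

In (c), the function is $g(y)=k_{j+1}(y-t_{j+1})-w_j(y)$. It has mass 0, and $|g|\le(B+1)w_j$ by (a). Again $\|g\|_2^2\le(B+1)^2/\lambda_{j+1}$. At a low frequency,
$$|\hat g(\omega)|\le\sum_y|g(y)|\,|\omega y|\le4\pi m(B+1)/\Lambda .$$

In both cases the squared visibility is at most $\mathrm{poly}(m)\,(\Lambda^{-2}+(3/4)^m\Lambda)\le\mathrm{poly}(m)\,2^{-m/4}$. This is at most $\eta^2$ for large $m$.

Now take $m=\lfloor c\,n^{1/(4r)}\rfloor$ for a small absolute constant $c$. For large $n$, the construction uses at most $n$ variables, and $(15m^2)^{2r}+1\le n$. Lemma 4.2 gives $q/\tau\ge2^{m/9}/(20r)-n$. The bound on $r$ implies $m=\Omega(\log^{5/4}n)$, so this is $2^{\Omega(m)}$. □

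### 5.2 Decision Lists

Here each link is a decision list whose output is hidden from low-degree polynomials, and that output shifts the input of the next link. We need a many-valued, dual form of Beigel's lower bound for ODDMAXBIT [Bei94]. See [Tha16] for a related dual construction. We write $\chi_I(u)=(-1)^{\sum_{i\in I}u_i}$ and $\hat g(I)=\mathbf E_u[g(u)\chi_I(u)]$.

**Lemma 5.2** *Let $d,M,L\ge1$ and $m=4d^2M(M+1)L$. There are a decision list $\mathrm{sel}:\{0,1\}^m\to[M]$ and distributions $Q^a$ supported on $\mathrm{sel}^{-1}(a)$ such that $|\mathbf E_{Q^a}\chi_I-\mathbf E_{Q^b}\chi_I|\le4\cdot2^{-L}$ for all $a,b\in[M]$ and $|I|\le d$.*

**Proof:** For a signed measure $E$, let $\|E\|_*$ be the least norm of a signed measure with the same moments of degree at most $d$. By linear programming duality, this is the maximum of $\langle p,E\rangle$ over multilinear polynomials $p$ of degree at most $d$ bounded by 1 on the cube. Directly from the definition, $\|E\otimes E'\|_*\le\|E\|_*\|E'\|$.

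A *layer* has $M$ blocks of $s=4d^2(M+1)$ variables. Each variable of block $a$ has the rule "if this variable is 1, output $a$". Let $\alpha$ be the unit mass at the zero assignment of a layer, and let $\beta_a$ be uniform on the unit vectors of block $a$.

Given $p$ as above, set the variables of block $a$ to $t$ and the others to 0. The resulting polynomial in $t$ is bounded by 1 on $[0,1]$, and its derivative at 0 is $s\langle p,\beta_a-\alpha\rangle$. Markov's inequality for polynomials bounds this derivative by $2d^2$. So $\|\beta_a-\alpha\|_*\le1/(2(M+1))$.

We show by induction that a list of $L$ layers has nonnegative measures $Q^a$ of mass at least 1, supported on $\mathrm{sel}^{-1}(a)$, and a measure $Q$, with $\|Q^a-Q\|_*\le2^{-L}$. For one layer take $Q^a=\beta_a$ and $Q=\alpha$.

For the inductive step, choose $E^a$ with $\|E^a\|\le2^{-L}$ and the same moments of degree at most $d$ as $Q^a-Q$. Let $F=\sum_b|E^b|$. Put a new layer at the front of the list, and define
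$$Q^a_{\rm new}=\alpha\otimes Q^a+\beta_a\otimes(F-E^a),\qquad Q_{\rm new}=\alpha\otimes(Q+F).$$
The measure $Q^a_{\rm new}$ is nonnegative and has the required mass and support. Up to degree $d$, the difference $Q^a_{\rm new}-Q_{\rm new}$ has the moments of $(\beta_a-\alpha)\otimes(F-E^a)$. Since $\|F-E^a\|\le(M+1)2^{-L}$, its $*$-norm is at most $2^{-L-1}$.

Finally, both the masses of $Q^a,Q^b$ and their integrals of $\chi_I$ differ by at most $2\cdot2^{-L}$. The masses are at least 1, so normalizing gives the lemma. □

To hide the variables we use the calculation behind Sherstov's pattern matrix method [She11].

**Lemma 5.3** *For $x\in\{0,1\}^{m\times N}$ and a uniformly random key $(\pi,\xi)\in[N]^m\times\{0,1\}^m$, let $u_i=x_{i,\pi_i}\oplus\xi_i$. For every real function $g$ and every $\phi$ with values in $[-1,1]$,*
$$\mathbf E_{\pi,\xi}\big|\mathbf E_x[\phi(x)g(u)]\big|\le\max_I|\hat g(I)|\,N^{-|I|/2}.$$

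**Proof:** Let $\pi(I)=\{(i,\pi_i):i\in I\}$. The inner expectation equals $\sum_I\hat g(I)\chi_I(\xi)\hat\phi(\pi(I))$. Its mean square over $\xi$ is $\sum_I\hat g(I)^2\hat\phi(\pi(I))^2$. A set $J$ of variables can equal $\pi(I)$ for at most one $I$, and then does so with probability $N^{-|I|}$. The lemma follows from $\sum_J\hat\phi(J)^2\le1$. □

**Proof of Theorem 1.2(2):** Let
$$d=\lfloor(\log n)^{1/(2R)}/3\rfloor,\quad N=\lfloor n^{1/(2R)}\rfloor,\quad L=\lceil d\log n\rceil,\quad B=(2L)^{(3d)^R}.$$
The bound on $r$ gives $d/R\to\infty$. Since $(3d)^R\le\sqrt{\log n}$, we also have $(3RB)^R=n^{o(1)}$.

Put $m_R=L$, and let $\rho_R$ be the density of the unit mass at $0\in\{0,1\}^L$. All densities are relative to the uniform distribution. For $j=R-1,\dots,1$ make the following choices.

- Take a set $Z_{j+1}\subseteq\{0,1\}^{m_{j+1}}$ of size at most $(2m_{j+1})^d$ whose uniform distribution is $d$-wise uniform. Polynomials of degree less than $d$ over a binary field give such a set.
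- Apply Lemma 5.2 with output set $Z_{j+1}$. This defines $m_j$ and $\mathrm{sel}_j$.
- Let $\rho_j$ be the density of the uniform mixture of the distributions $Q^a$.

Since $4\le d\le L\le m_{j+1}$, we have $2m_j\le16d^2L(2m_{j+1})^{2d}\le(2m_{j+1})^{3d}$. Hence $(2m_j)^d\le B$ for all $j$. Let $\tilde\rho_j$ be the part of $\rho_j$ of degree at most $d$. The Fourier coefficients of a density are at most 1 in absolute value, so $|\tilde\rho_j|\le B$ and $|\tilde\rho_j-1|\le B$.

The domain has $R$ groups of variables, of sizes $m_jN$. Key $\kappa_j$ extracts $u_j\in\{0,1\}^{m_j}$ from group $j$ as in Lemma 5.3. Set $a_1=0$ and $a_{j+1}=\mathrm{sel}_j(u_j\oplus a_j)$. Let $f_\kappa=-1$ if and only if $u_R=a_R$.

For each value of $a_j$, the label is computed from $u_j,\dots,u_R$ by a list whose rules are conjunctions of at most $R-j+1$ literals. This is clear for $j=R$. For $j<R$, replace each rule of $\mathrm{sel}_j$, with literal $\ell$ and output $a$, by the list for $a_{j+1}=a$, conjoining $\ell$ to all of its rules including the default. Then append the list for the default output of $\mathrm{sel}_j$. The total number of conjunctions of at most $R$ literals is at most $(3RBN)^R\le n$. Taking these conjunctions as variables puts every $f_\kappa$ in $\mathtt{DL}_n$.

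With $U$ uniform on the domain, define
$$P_j=U\prod_{i\le j}\rho_i(u_i\oplus a_i),\qquad T_j=P_{j-1}\cdot\tilde\rho_j(u_j\oplus a_j).$$
We verify Lemma 4.2 with $\eta=4BN^{-d/2}$. Condition (a) has been shown. Condition (d) holds because $u_R=a_R$ has probability 1 under $P_R$, and $2^{-L}$ under $P_j$ for $j<R$.

For (b) and (c), fix the other keys and the variables outside group $j$. The weights that $P_{j-1}$ gives to these fixings sum to 1. The shift $a_j$ is now constant and changes only the signs of Fourier coefficients. For (b), Lemma 5.3 with $g=\rho_j-\tilde\rho_j$ gives the bound $N^{-d/2}$.

For (c), let $v(a)=\tilde\rho_{j+1}(u_{j+1}\oplus a)-1$. We apply Lemma 5.3 to $g(u)=\rho_j(u)\,v(\mathrm{sel}_j(u))$, whose coefficients are
$$\hat g(I)=\mathbf E_{a\in Z_{j+1}}\big[v(a)\,\mathbf E_{Q^a}\chi_I\big].$$
All of them are at most $B$ in absolute value. By $d$-wise uniformity, $\mathbf E_av(a)=0$, so Lemma 5.2 gives $|\hat g(I)|\le4B2^{-L}$ for $|I|\le d$. This proves (c).

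Lemma 4.2 now yields $q/\tau\ge N^{d/2}/(40RB)-n=n^{\Omega(d/R)}$. □

## 6 The Hierarchy of Cycles

In Lemma 4.2 each link costs a factor $3B$ in accuracy. To prove Theorem 1.3 we use links that each exclude only about a $1/R$ fraction of the domain.

Let $X=\{0,1\}^n$ with $n$ large, and fix a prime $p$ between $4n^2R$ and $8n^2R$. A key in $\{0,1\}^n$ is read as the coefficients of a polynomial of degree less than $n$ over $\mathbb F_p$. A *node* is a sequence of at most $R$ keys.

For every node $v$ of length less than $R$ and every $e\in\mathbb F_p^2$, choose a random set $H(v,e)\subseteq X$, called a *hole*, that contains each point with probability $\mu=1/(Rp)$. For every sequence $\kappa$ of $R$ keys, choose a uniformly random function $\chi_\kappa:X\to\{-1,1\}$. All choices are independent.

The node obtained by appending a key to $v$ *owns* the $p$ holes $H(v,e)$ with $e$ on the graph of that key. Two distinct nodes own fewer than $n$ holes in common. Let $f_\kappa(x)=-1$ if and only if $\chi_\kappa(x)=-1$ and $x$ avoids every hole owned by a prefix of $\kappa$.

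Theorem 1.3 follows from the next two lemmas.

**Lemma 6.1** *With probability $1-o(1)$, the class $\{f_\kappa\}$ is distribution-independently learnable in $r+1$ cycles with $q/\tau=\mathrm{poly}(n,1/\epsilon)$.*

**Proof:** There are at most $Y=2^{nR}p^2$ holes. Let $b=2n/\mu$ and $t=\lceil2\log Y/\mu\rceil$. The probability that some $t$ distinct points all avoid some $b$ holes is at most $2^{nt}Y^be^{-\mu tb}\le(2/e)^{\mu tb}=o(1)$. Assume that this does not happen.

Let $w=\epsilon/(8t^2)$ and $\tau=\min\{w/4,\ \epsilon/(32tb)\}$. In phase 0, search the tree of prefixes of points, keeping the prefixes of estimated probability at least $3w/4$. With $O(n/w)$ queries, this finds a set $Z$ that contains every point of probability at least $w$ and only points of probability at least $w/2$.

Let $\nu$ be the restriction of $D$ to the negative points outside $Z$. For a hole $H$,
$$\nu(H)=\tfrac12\big(\mathbf E_D[1_{H\setminus Z}]-\mathbf E_D[f\,1_{H\setminus Z}]\big).$$
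So $\nu(H)$ is estimated within $\tau$ by one query of each type, asked in either order. A hole *passes* if its estimate is at most $\tau$.

Starting from the empty node, keep a node if its parent was kept and all the holes it owns pass. Each kept node requires $p^2$ holes to be tested. Abandon the search if $\ell=4nR$ nonempty nodes are kept. The tests for nodes of length $j$ are made in phases $j-1$ and $j$, so the search ends in phase $R$. Unless it is abandoned, it keeps the true $\kappa$, whose holes have $\nu$-measure 0.

In phase $R+1=2r+1$, find the labels of $Z$ by CSQs. Let $h_0$ agree with these labels and equal 1 elsewhere. Estimate the performance of $h_0$, and of $f_{\kappa'}$ for every kept node $\kappa'$ of length $R$, and output the best. This loses at most $2\tau\le\epsilon/2$.

If $\|\nu\|\le\epsilon/4$, then $h_0$ has performance at least $1-\epsilon/2$ and we are done. Otherwise we show that the search is not abandoned. Any $\ell$ nonempty nodes own at least $\ell p-\ell^2n/2\ge\ell p/2=b$ holes. Suppose that $b$ holes pass, and draw $t$ points from $\nu/\|\nu\|$. Two of them coincide with probability at most $t^2w/(2\|\nu\|)\le1/4$. One of them lies in one of the $b$ holes with probability at most $2\tau tb/\|\nu\|\le1/4$. So some $t$ distinct points avoid all $b$ holes, a contradiction. □

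**Lemma 6.2** *With probability $1-o(1)$, learning $\{f_\kappa\}$ distribution-independently to accuracy $1/13$ in $r$ cycles requires $q/\tau\ge2^{\Omega(n)}$.*

**Proof:** Let $\theta=(1-\mu)^p\ge1-1/R$. Let $\rho_j(x)=\theta^{-j}$ if $x$ avoids the holes owned by the prefixes of $\kappa$ of length at most $j$, and $\rho_j(x)=0$ otherwise. Put $s_j=\rho_j-\rho_{j-1}$.

The sequence $\rho_j(x)$ rises from 1 to at most 4, and may then drop to 0 and stay there. So $\sum_j|s_j|\le7$, and $G=11+\sum_j(-1)^js_j$ satisfies $\rho_R\le4\le G\le18$. Define
$$F_+=G+\rho_R=12+2\sum_{j\text{ even}}s_j,\qquad F_-=G-\rho_R=10-2\sum_{j\text{ odd}}s_j\ \ge0 .$$
Let $D_\kappa$ have density proportional to
$$(1+\chi_\kappa)G+(1-\chi_\kappa)\rho_R=F_++\chi_\kappa F_- .$$
The first summand on the left is supported on positive points and the second on negative points. So $f_\kappa D_\kappa$ has density $F_-+\chi_\kappa F_+$, with the same normalization.

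Each of the functions $s_j$ and $\chi_\kappa F_\pm$ is bounded by 22. At every fixed $x$ it has mean zero over the random choice of the class. The following products also have mean zero at every $x$:

- The product of the copies of $s_j$ for $\kappa$ and $\kappa'$, when $j\ge2$ and $\kappa_{j-1}\ne\kappa'_{j-1}$. Indeed, $s_j$ is $\rho_{j-1}$ times a mean-zero function of the holes $H((\kappa_1,\dots,\kappa_{j-1}),\cdot)$, and these holes occur nowhere else in the product.
- The product of the copies of $\chi_\kappa F_\pm$ for $\kappa$ and $\kappa'$, when $\kappa_R\ne\kappa'_R$.

The choices at different points are independent, and there are $O(R\,2^{2nR})$ such functions and products. By Hoeffding's inequality, with probability $1-o(1)$ all their averages over $X$ are at most $2^{-n/3}$ in absolute value. Assume that this holds.

Let $U$ be uniform on $X$. For any family of functions $g^\kappa$, Cauchy–Schwarz gives
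$$\mathbf E_{\kappa_j}|\mathbf E_U[\phi g^\kappa]|\le\big(\mathbf E_{\kappa_j,\kappa'_j}|\mathbf E_U[g^\kappa g^{\kappa'}]|\big)^{1/2},$$
where $\kappa'$ is $\kappa$ with key $j$ resampled. Hence $\mathrm{vis}_{j-1}(Us_j)$ for $j\ge2$, and $\mathrm{vis}_R(U\chi_\kappa F_\pm)$, are $O(2^{-n/6})$.

The normalizing constant of $D_\kappa$ is $12\pm O(R\,2^{-n/3})$. Replacing it by 12 changes $A_i$ by $O(R\,2^{-n/3})$ in norm.

Let $V_i$ be $UF_+/12$ for even $i$ and $UF_-/12$ for odd $i$, with the terms $s_j$ for $j>i$ deleted. Every deleted term has $j\ge i+2$. So the decomposition in Lemma 4.1 holds with $\delta=O(R\,2^{-n/6})$. No term is deleted from $V_{R-1}=UF_-/12$, which is nonnegative and has mass $5/6+o(1)\le1-2/13$. Lemma 4.1 completes the proof. □

## 7 Conclusions

The decomposition of a statistical query into a target-independent part and a correlational part cannot in general be turned into a decomposition of the whole algorithm. For weakly evolvable classes it can, and second moments are all that evolution needs to be told. For linear threshold functions and decision lists, the statistics that matter depend on what has already evolved. Thus the sample used as advice in [Fel08] cannot be replaced by polynomially many measurements made in advance.

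We have not determined the exact number of cycles for these two classes. The known algorithms use polynomially many, far more than our lower bounds require. Theorem 1.2 also uses accuracy $1/n$, and we do not know whether either class can be learned to every constant accuracy in one cycle.
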